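# How Many Prices Does Run-Out Pricing Need? A Sharp Lower Bound in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers a fixed number $k$ of perishable units to $n$ sequential buyers with i.i.d. valuations. Ekbatani (2026) showed that run-out rules, which reprice for every buyer, have a vanishing absolute gap to the optimal revenue under bounded, exponential and Pareto valuations. We determine how far the amount of repricing can be reduced.

Suppose the valuation distribution is known and satisfies the von Mises tail condition with index $\xi<1$. We prove that the smallest gap of any adaptive policy that changes its price at most $m-1$ times is

$$\Big(\frac98+o(1)\Big)\frac{S(k,n)}{(m-R(n))^2},$$

provided that $m-R(n)\to\infty$ and $m=o(n)$. Here $S(k,n)$ is an explicit revenue scale, and $R(n)$ is a reserve of prices that must be kept for a final clearance. Up to an additive constant, the reserve is $\log^*n$ for uniform valuations, $\frac12\log^*n$ for exponential valuations, and zero for Pareto valuations. We also find the order of the gap for every budget below the reserve.

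Consequently, under exponential valuations the gap can vanish if and only if $m-\frac12\log^*n\to\infty$. Under both exponential and Pareto valuations, the polynomial rates proved for run-out pricing are attainable if and only if $m\ge n^{1/2-o(1)}$.

## 1 Introduction

A seller with a few premium units and a large pool of customers must decide how often to revise the price. A single price is easy to announce and administer, but it cannot react when stock sells slowly. A fully dynamic price can react, but almost no two customers then receive the same offer.

Ekbatani (2026) compares these extremes in a model motivated by hotel upgrades. Under exponential valuations, the static run-out price loses an amount of order $\log n$. Dynamic Run-Out Pricing (DROP) loses only $o(n^{-\alpha})$ for every $\alpha<1$. Under Pareto valuations with shape $\beta>1$, a tail-aware version (TA-DROP) loses $o(n^{-\alpha})$ for every $\alpha<1-1/\beta$. These rules have simple formulas, yet they may post $n$ different prices to sell one unit.

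We ask how much of this repricing is necessary. Two effects determine the answer. First, the optimal price falls steadily between sales, so holding any price fixed creates a tracking error. Second, a unit may remain unsold close to the deadline. Losing it can cost far more than the tracking error, so the seller must keep several markdowns available even though they will rarely be used. For fixed inventory and smooth tails, we quantify both effects and obtain matching upper and lower bounds, including the leading constant.

### 1.1 Literature Review

Finite-inventory dynamic pricing and its static approximation go back to Gallego and van Ryzin (1994). McAfee and te Velde (2008) solve the constant-elasticity case. Abdallah and Reed (2025, 2026) use extreme value theory to describe optimal pricing when inventory is fixed and the market grows, and they introduce generalized run-out policies. Kennedy and Kertz (1991) and Kong and Murthy (2026) give related asymptotics for optimal stopping and multi-unit selection. Our Proposition 1 is a discrete-time version of such results, with an added estimate on increments. We prove it for completeness.

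Correa, Pizarro and Verdugo (2021) and Correa et al. (2025) study the approximation ratio of a single price in large markets. The closest work on intermediate budgets is by Perez-Salazar, Singh and Toriello (2023). For one unit and large $n$, they show that $m$ thresholds come within $O(\log m/m)$ of the optimal worst-case i.i.d. prophet ratio. We fix the distribution, allow several units, and find the exact additive gap to the optimal online policy. Ratios do not detect the reserve: under exponential valuations, a single price already has ratio tending to one.

Infrequent repricing has also been studied when inventory grows with the horizon (Jasin, 2014; Simchi-Levi, Xu and Zhao, 2019), which is a different regime from ours. Iterated logarithms appear in Cheung, Simchi-Levi and Wang (2017), where limited price changes restrict the learning of unknown demand. Here demand is known.

Finally, the calculation behind our repricing calendar is the classical cube-root rule for scalar quantization (Panter and Dite, 1951). The additional work lies in showing that adapting to sales cannot beat this rule, and in identifying how much of the budget is available to it.

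### 1.2 Main Contributions and Insights

All results assume fixed inventory and the tail condition of Definition 2.

1. **An exact lower bound.** When $m-R(n)\to\infty$ and $m=o(n)$, we find the optimal gap up to a factor $1+o(1)$. The lower bound covers randomized and history-dependent policies.

2. **One calendar for every tail.** In that range, it is asymptotically optimal to reprice after each sale and when $n(i/L)^3$ buyers remain, where $L\sim m-R(n)$, and to finish with a short closing phase. Given $L$, these dates depend on neither the inventory nor the distribution.

3. **A clearance reserve.** Below the reserve, each additional price replaces the scaled gap by its logarithm under uniform valuations, and by its double logarithm under exponential valuations. For any fixed $m$, the exponential gap has order $\log^{(2m+1)}n$ and hence diverges.

4. **The cost of the run-out guarantees.** The rates proved for DROP and TA-DROP require $n^{1/2-o(1)}$ prices, and that many suffice.

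### 1.3 Paper Organization

Section 2 sets up the model and describes the unconstrained optimal policy. Section 3 studies the reserve. Section 4 gives the exact gap and its consequences. The main text explains the arguments, and Appendix A contains the complete proofs.

## 2 Preliminaries

The seller has $k$ units and faces $n$ buyers. Their valuations are nonnegative and i.i.d., with a known continuous CDF $F$. We number the buyers backwards, $t=n,\dots,1$, and let $J_t$ be the stock when buyer $t$ arrives. A buyer purchases if her valuation is at least the posted price. Let $V(j,t)$ be the optimal expected revenue from $j$ units and $t$ buyers.

**Definition 1.** A policy *uses at most $m$ prices* if, on every sample path, the prices it posts while stock remains form at most $m$ constant runs. Let $V_m(j,t)$ be the supremum of expected revenue over such policies, with $V_0=0$. The *gap* is $G_m(j,t)=V(j,t)-V_m(j,t)$.

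Returning to an earlier price starts a new run. Both the prices and the times of change may depend on the history and on randomization. The gap is nonincreasing in $m$.

**Definition 2.** Let $\bar p\le\infty$ be the upper endpoint of $F$. The distribution satisfies the *von Mises condition with index $\xi$* if it has a positive, continuously differentiable density near $\bar p$, and its hazard rate $h$ satisfies $(1/h)'(p)\to\xi$ as $p\uparrow\bar p$.

We assume this throughout, with $\xi<1$, and write $\rho=1-\xi$. The uniform, exponential and Pareto distributions have $\xi=-1$, $0$ and $1/\beta$, respectively. The distribution and $k$ are fixed, and constants may depend on both. We write $\log^{(i)}$ for the $i$-fold logarithm, and $\log^*n$ for the least $i$ with $\log^{(i)}n\le1$.

For $x\ge1$, let $U(x)$ be the largest price that sells with probability $1/x$. For large $x$, set

$$\sigma(x)=xU'(x)=\frac1{h(U(x))}.$$

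Definition 2 says that $x\sigma'(x)/\sigma(x)\to\xi$. Integrating, for every $\delta>0$ and all sufficiently large $x\le x'$,

$$(x'/x)^{\xi-\delta}\le\frac{\sigma(x')}{\sigma(x)}\le(x'/x)^{\xi+\delta}.\tag{1}$$

We may identify a price with its sale probability $q$. Its expected revenue is $r(q)=qU(1/q)$, with $r(0)=0$. Put $\Delta(j,t)=V(j,t)-V(j-1,t)$ and $H(y)=\max_{q\in[0,1]}\{r(q)-qy\}$. The Bellman equation is

$$V(j,t)=V(j,t-1)+H(\Delta(j,t-1)).$$

Let $a(j,t)$ be an optimal sale probability in this equation. The loss from using $q$ instead is

$$\ell(j,t,q)=H(\Delta(j,t-1))-r(q)+q\Delta(j,t-1)\ge0.$$

By telescoping, any policy with sale probabilities $q_t$ satisfies

$$V(k,n)-\mathbb E[\text{revenue}]=\mathbb E\sum_{t:\,J_t\ge1}\ell(J_t,t,q_t).\tag{2}$$

The same identity holds conditionally from any stopping time onward.

Define $b_0=0$, and define $c_j\ge\rho$ and $b_j=c_j^{\rho}$ recursively by

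$$b_j-b_{j-1}=\rho\,b_j/c_j.\tag{3}$$

The solution is unique because $c^\rho(1-\rho/c)$ increases from $0$ to $\infty$ on $[\rho,\infty)$. If $\xi=0$, then $b_j=c_j=j$. For Pareto valuations, $b_j$ is the constant $C_j$ of Ekbatani (2026). In these two cases, $c_j/t$ is the sale probability of DROP and of TA-DROP, respectively.

**Proposition 1.** *For each fixed $j\ge1$, as $t\to\infty$:*

*(a) $t\,a(j,t)\to c_j$ and $t\log\dfrac{a(j,t)}{a(j,t+1)}\to1$;*

*(b) $V(j,t)=jU(t)+O(\sigma(t))$.*

The loss is locally quadratic, with weight

$$w(j,t)=\rho\,b_j\,\sigma(t)/t.$$

**Lemma 1.** *Fix $\varepsilon\in(0,\frac12)$ and then any sufficiently small $\eta>0$. For all large $t$, all $1\le j\le k$ and all $q\in[0,1]$, write $a=a(j,t)$, $u=\log(q/a)$ and $\ell=\ell(j,t,q)$. Then:*

*(i) $\ell\le\frac{1+\varepsilon}2\,w(j,t)\,u^2$ if $|u|\le\eta$;*

*(ii) $\ell\ge\frac{1-\varepsilon}2\,w(j,t)\min\{u^2,\eta^2\}$;*

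*(iii) $|q-a|\le2\eta a+C_\eta\,\ell/\sigma(t)$.*

Finally, let $\mathcal F_t$ be the history just before buyer $t$ decides, including $q_t$. On $\{J_t\ge1\}$, equation (3) gives

$$\mathbb E[b_{J_{t-1}}\mid\mathcal F_t]=b_{J_t}\Big(1-\frac{\rho\,q_t}{c_{J_t}}\Big).\tag{4}$$

## 3 The Clearance Reserve

Measure money in units of $\sigma(n)$. To attract $\lambda$ of the $n$ buyers on average, the seller must mark the price $U(n)$ down by

$$g(\lambda)=\frac{U(n)-U(n/\lambda)}{\sigma(n)}.$$

That price finds no buyer with probability about $e^{-\lambda}$. If such a failure costs $y$, the seller should take $\lambda$ of order $\log y$. This suggests the following definition.

**Definition 3.** Fix a sufficiently large constant $Y$, as specified in Appendix A.2. Set $y_0=U(n)/\sigma(n)$, and set $y_{i+1}=g(\log y_i)$ as long as $y_i>Y$. The *reserve* $R=R(n)$ is the first index with $y_R\le Y$.

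The starting value $y_0$ is the price elasticity of demand at $U(n)$. For exponential valuations, $y_i=\log^{(2i+1)}n$.

**Theorem 1.** *For all large $n$, uniformly over $1\le m<R(n)$,*

$$G_m(k,n)=\Theta\big(\sigma(n)\,y_m\big).$$

The theorem follows from Proposition 1(b) and the next two propositions. We state them for shorter horizons too, because Section 4 needs that form.

**Proposition 2.** *There is a constant $c>0$ such that, for all large $n$ and all $0\le i\le R$, $j\le k$ and $t\le n$,*

$$V_i(j,t)\le j\big(U(n)-c\,\sigma(n)\,y_i\big).$$

**Proposition 3.** *Let $n$ be large, $j\le k$, $n^{1/6}\le T\le n$, and $\theta=(T/n)^{\xi-1/20}$. If $1\le m\le R$, then*

$$G_m(j,T)\le C\theta\,\sigma(n)(1+y_m).$$

*If $R=0$, then $G_1(j,T)\le C\theta\,\sigma(n)$.*

The policy behind Proposition 3 offers each price to about half of the remaining buyers. Its markdowns follow the sequence $y_i$ in reverse order.

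The size of the reserve is governed by the tail.

**Proposition 4.** *As $n\to\infty$,*

$$R(n)=\begin{cases}\log^*n+O(1)&\text{if }\xi<0,\\[2pt]\frac12\log^*n+O(1)&\text{if }\xi=0\text{ and }x\sigma'(x)/\sigma(x)=O(1/\log\log x),\\[2pt]0&\text{if }\xi>0.\end{cases}$$

The middle case includes the exponential, Weibull, half-normal and lognormal distributions.

## 4 The Exact Gap above the Reserve

Let $S(k,n)=n\,w(k,n)=(1-\xi)\,b_k\,\sigma(n)$. Our main result is the following.

**Theorem 2.** *Fix $k$, and let $F$ satisfy the von Mises condition with $\xi<1$. Along any sequence with $n\to\infty$, $m-R(n)\to\infty$ and $m=o(n)$,*

$$G_m(k,n)=\Big(\frac98+o(1)\Big)\frac{S(k,n)}{(m-R(n))^2}.$$

The upper bound is attained by the following **cubic calendar policy**. Set

$$L=\big\lfloor m-R-\sqrt{m-R}\big\rfloor-k-2,\qquad \tau_i=n(i/L)^3,\qquad T=\big\lceil\max\{nL^{-5/2},\,n^{1/6}\}\big\rceil.$$

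For $1\le i\le L$, let cell $I_i$ consist of the integers in $(\tau_{i-1},\tau_i]$. If the cell is nonempty, let $t_i$ be a median element.

- A buyer $t>T$ in cell $I_i$ is offered the price with sale probability $a(J_t,t_i)$.
- If $L<n^{1/3}$, the last $T$ buyers are served by the policy of Proposition 3, with $\max\{R,1\}$ prices.
- If $L\ge n^{1/3}$, then $T\le\sqrt L+1$, and the last $T$ buyers are served optimally.

This policy uses at most $L+k+R+\sqrt L+1\le m$ prices.

**Proposition 5.** *Under the assumptions of Theorem 2, the cubic calendar policy has gap at most $(\frac98+o(1))\,S(k,n)/(m-R)^2$.*

**Proposition 6.** *Under the same assumptions, every policy that uses at most $m$ prices has gap at least $(\frac98-o(1))\,S(k,n)/(m-R)^2$.*

To see where the constant comes from, hold a price fixed for $d$ buyers near time $t$. The logarithm of the optimal sale probability moves by about $1/t$ per buyer, so the loss is at best about $w\,d^3/(24t^2)$. By (4), the weight $w(J_t,t)$ is approximately a martingale under near-optimal prices, so its mean stays near $w(k,n)$. It remains to minimize $\sum d^3/t^2$ over $L$ cells. The minimum is about $27n/L^2$, and $27/24=9/8$.

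The difficulty in the lower bound is that a policy could spend more of its budget on paths where the weight happens to be large. We use the martingale property to replace every weight by the same terminal weight. This factors the weight out of the sum, after which a deterministic inequality applies to each path. Proposition 2 shows that, with high probability, only $m-R+O(1)$ prices are available for this part of the horizon.

### 4.1 Consequences for Run-Out Pricing

Table 1 specializes the results.

| Valuations | Order of $G_m$ for fixed $m$ | Asymptotic value of $G_m$ in Theorem 2 |
|---|---|---|
| Uniform on $[0,1]$ | $\dfrac{\log^{(m)}n}{n}$ | $\dfrac{9b_k}{4n\,(m-\log^*n)^2}$ |
| Exponential, mean $1$ | $\log^{(2m+1)}n$ | $\dfrac{9k}{8\,(m-\frac12\log^*n)^2}$ |
| Weibull, $1-F(p)=e^{-p^\gamma}$ | $(\log n)^{1/\gamma-1}\log^{(2m+1)}n$ | $\dfrac{9k\,(\log n)^{1/\gamma-1}}{8\gamma\,(m-\frac12\log^*n)^2}$ |
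| Pareto, $1-F(p)=p^{-\beta}$, $\beta>1$ | $n^{1/\beta}$ | $\dfrac{9(\beta-1)\,b_k\,n^{1/\beta}}{8\beta^2m^2}$ |

*Table 1. The smallest gap achievable with $m$ prices and fixed inventory $k$. The constant $b_k$ is given by (3) and depends on the row.*

**Corollary 1.** *Fix $k$, let $m=m(n)\ge1$, and let $n\to\infty$.*

*(a) If $R\le m\le R+O(1)$, then $G_m(k,n)=\Theta(\sigma(n))$.*

*(b) Under exponential valuations, $G_m(k,n)\to0$ if and only if $m-\frac12\log^*n\to\infty$.*

*(c) Under Pareto valuations with $\beta>1$, $G_m(k,n)\to0$ if and only if $m/n^{1/(2\beta)}\to\infty$.*

*(d) Under either of these two distributions, $G_m(k,n)=o(n^{-\alpha})$ for every $\alpha<1-\xi$ if and only if $m\ge n^{1/2-o(1)}$.*

The guarantee in (d) is exactly the one proved for DROP and TA-DROP. Their $n$ prices can therefore be reduced to about $\sqrt n$, and no policy can reduce the exponent further.

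Within the Weibull family, the exponential distribution is a boundary case. For $\gamma>1$, one well-chosen price already has a vanishing gap. For $\gamma<1$, the number of prices must outgrow $(\log n)^{(1-\gamma)/(2\gamma)}$. At $\gamma=1$, the reserve determines the answer.

## 5 Conclusion

For fixed inventory and von Mises tails of index below one, a budget of price changes splits into two parts. A reserve protects against unsold stock, and its size depends on the tail. The remainder tracks the optimal price, on a calendar that does not depend on the tail. When the remainder grows but stays $o(n)$, the gap falls as its inverse square, and no adaptive policy can improve the constant $9/8$.

Our estimates are not uniform in $k$, and the budget is imposed on every sample path. Growing inventories and budgets that hold only in expectation are outside the scope of these results.

## References

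- T. Abdallah and J. Reed (2025). Dynamic pricing in the large market regime. SSRN 5223633.
- T. Abdallah and J. Reed (2026). Regime-dependent approximations for the single-item dynamic pricing problem. *Operations Research* 74(3).
- W. C. Cheung, D. Simchi-Levi and H. Wang (2017). Dynamic pricing and demand learning with limited price experimentation. *Operations Research* 65(6).
- J. Correa, V. Livanos, D. Pizarro and V. Verdugo (2025). Posted pricing and competition in large markets. arXiv:2505.18061.
- J. Correa, D. Pizarro and V. Verdugo (2021). Optimal revenue guarantees for pricing in large markets. arXiv:2108.04505.
- F. Ekbatani (2026). Dynamic run-out pricing for perishable goods. arXiv:2610.17416.
- G. Gallego and G. van Ryzin (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* 40(8).
- S. Jasin (2014). Reoptimization and self-adjusting price control for network revenue management. *Operations Research* 62(5).
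- D. P. Kennedy and R. P. Kertz (1991). The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d. random variables. *Annals of Probability* 19(1).
- J. Kong and K. Murthy (2026). Multiunit i.i.d. prophet inequalities via extreme value asymptotics. arXiv:2602.18756.
- R. P. McAfee and V. te Velde (2008). Dynamic pricing with constant demand elasticity. *Production and Operations Management* 17(4).
- P. F. Panter and W. Dite (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proceedings of the IRE* 39(1).
- S. Perez-Salazar, M. Singh and A. Toriello (2023). The IID prophet inequality with limited flexibility. arXiv:2210.05634.
- D. Simchi-Levi, Y. Xu and J. Zhao (2019). Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.

## Appendix A: Proofs

### A.1 Proofs of Section 2

Set $\varphi(x)=U(x)-\sigma(x)$ and $\psi(x)=\sigma(x)/x$. For large $x$,

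$$r'(1/x)=\varphi(x),\qquad\varphi'(x)=(\rho+o(1))\,\psi(x).\tag{5}$$

Thus $\varphi$ is eventually increasing, and $r$ is strictly concave near zero. By (1), $\psi(x)\to0$ and $U(x)=o(x)$.

Take $y<\bar p$ close to $\bar p$. The function $(1-F(p))(p-y)$ attains a positive maximum. Every maximizer exceeds $y$, so it lies in the smooth part of the distribution. The first-order condition identifies it as $U(x)$, where $x$ is the unique large solution of $\varphi(x)=y$. This gives three facts:

- $\varphi(x)\to\bar p$ as $x\to\infty$;
- $H(\varphi(x))=\psi(x)$ for large $x$;
- the tangent to $r$ at any sufficiently small $q>0$ lies above $r$ on all of $[0,1]$.

**Proof of Proposition 1.** The Bellman equation gives

$$\Delta(j,t+1)=\Delta(j,t)+H(\Delta(j,t))-H(\Delta(j-1,t)),\tag{6}$$

where the last term is omitted for $j=1$. The function $H$ is nonnegative and nonincreasing, and $y+H(y)$ is nondecreasing. Induction on $t$ therefore yields

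$$\Delta(j+1,t+1)\le\Delta(j,t)\le\Delta(j,t+1).$$

In particular, $\Delta(j,t)\le V(1,t)<\bar p$.

By induction on $j$, we have $\Delta(j,t)\to\bar p$. Indeed, if the limit were some $y<\bar p$, the increments in (6) would tend to $H(y)>0$, which is impossible.

For large $t$, put $x_j(t)=1/a(j,t+1)$, so that $\varphi(x_j(t))=\Delta(j,t)$. Then $x_j(t)\to\infty$, and $x_j(t)\le x_{j-1}(t)$ for $j\ge2$. Equation (6) becomes

$$\varphi(x_j(t+1))-\varphi(x_j(t))=\psi(x_j(t))-\psi(x_{j-1}(t))\in[0,\psi(x_j(t))],$$

with the convention $\psi(x_0(t))=0$. By (1) and (5), the increments of $x_j$ are bounded, and

$$x_j(t+1)-x_j(t)=\frac1\rho\Big(1-\frac{\psi(x_{j-1}(t))}{\psi(x_j(t))}\Big)+o(1).$$

For $j\ge2$, the ratio on the right is $(x_j(t)/x_{j-1}(t))^\rho+o(1)$ by (1), and we may assume inductively that $x_{j-1}(t)\sim t/c_{j-1}$. Hence, for every $j\ge1$,

$$x_j(t+1)-x_j(t)=f\big(x_j(t)/t\big)+o(1),\qquad f(z)=\frac{1-b_{j-1}z^\rho}{\rho}.$$

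The function $f$ is nonincreasing, and $f(1/c_j)=1/c_j$ by (3). So the sequence $x_j(t)-t/c_j$ has bounded increments, which are at most $o(1)$ when it is positive and at least $-o(1)$ when it is negative. It is therefore $o(t)$. Substituting back gives $x_j(t+1)-x_j(t)\to1/c_j$. This proves (a).

Since $x_j(t)=\Theta(t)$, inequality (1) gives $\Delta(j,t)=\varphi(x_j(t))=U(t)+O(\sigma(t))$. Summing over inventory levels proves (b). $\square$

**Proof of Lemma 1.** For large $t$, we have $\ell(q)=r(a)+r'(a)(q-a)-r(q)$. By (5), $-r''(q)\sim\rho\,\psi(1/q)/q^2$ as $q\to0$. By (1) and Proposition 1, $\rho\,\psi(1/a)\sim w(j,t)$. Taylor's theorem now gives

$$\ell=\big(\tfrac12+o(1)\big)\,w(j,t)\,u^2\qquad\text{as }t\to\infty\text{ and }u\to0.$$

This proves (i) and (ii) for $|u|\le\eta$. In that range (iii) is immediate.

For $|u|>\eta$, let $q'=ae^{\pm\eta}$ lie between $a$ and $q$. The tangent to $r$ at $q'$ lies above $r$, so $\ell(q)\ge\ell(q')+\ell'(q')(q-q')$. Convexity of $\ell$ between $a$ and $q'$ gives $\ell'(q')(q'-a)\ge\ell(q')$. Therefore

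$$\ell(q)\ge\ell(q')\,\frac{|q-a|}{|q'-a|}.$$

This proves (ii). It also proves (iii), because $\ell(q')\ge w(j,t)\eta^2/4$, $|q'-a|\le2\eta a$, and $w(j,t)/a=\Theta(\sigma(t))$. $\square$

### A.2 Proofs of Section 3

Let $B=|\xi|+1$ and $A=1+2^B$. For large $n$ and $0<\lambda\le\sqrt n$,

$$g(\lambda)=\int_1^\lambda\frac{\sigma(n/v)}{\sigma(n)}\,\frac{dv}{v}.$$

From (1) we obtain

$$\begin{aligned}g(\lambda)&\le\lambda^B&&\text{for }1\le\lambda\le\sqrt n,\\ g(2\lambda)&\le A\,g(\lambda)&&\text{for }2\le\lambda\le\sqrt n/2,\\ \lambda\,g(\lambda)&\ge-1&&\text{for }0<\lambda\le1.\end{aligned}\tag{7}$$

The second bound compares the integrals over $[\lambda,2\lambda]$ and $[\lambda/2,\lambda]$. The third uses $\sigma(nv)\le v\sigma(n)$ for $v\ge1$. Inequality (1) also gives $\log y_0\le C\log n$.

Choose $Y$ so that every $y\ge Y$ satisfies

$$\log y\ge8k,\qquad(\log y)^B\le\tfrac12\sqrt y,\qquad\sqrt y\ge2A^2,\qquad y\ge2A^2C_1,$$

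where $C_1$ is the implied constant in Proposition 1(b) for $j=k$. If $\xi>0$, we also require $Y>1/\xi$. If $\xi<0$, we require $g(\lambda)\ge\lambda^{|\xi|/3}$ for $\log Y\le\lambda\le\sqrt n$, which (1) permits.

By (7), $y_{i+1}\le\frac12\sqrt{y_i}$ for $i<R$. Thus $R$ is finite, and

$$y_{m-s}\ge Y^{2^{s-1}}\qquad\text{for }1\le s\le m\le R.\tag{8}$$

If $\xi>0$, l'Hôpital's rule gives $y_0\to1/\xi$, so $R=0$ for large $n$. If $\xi\le0$, then for each fixed $\lambda\ge1$ we have $y_0\ge g(\lambda)\ge\log\lambda-o(1)$. In that case $y_0\to\infty$, and $R\ge1$ for large $n$.

**Proof of Proposition 2.** The value $V_i(1,t)$ is nondecreasing in $t$, since the last price can be kept for any additional buyers. Conditioning on the history up to each successive sale then gives $V_i(j,t)\le jV_i(1,n)$. So it suffices to prove

$$V_i(1,n)\le U(n)-c\,\sigma(n)\,y_i,\qquad c=A^{-2}.$$

This holds for $i=0$. Suppose it holds for some $i<R$, and consider a policy with at most $i+1$ prices. Condition on its first price, and let $\lambda/n$ be the sale probability of that price. Let $\pi$ be the probability of selling during the first run. Then

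$$\pi\le1-(1-\lambda/n)^n\le\lambda.$$

If the first run ends without a sale, the expected continuation revenue is at most $V_i(1,n)$. Hence the shortfall from $U(n)$, in units of $\sigma(n)$, is at least

$$\pi g(\lambda)+(1-\pi)\,c\,y_i,\tag{9}$$

where the first term is zero if $\lambda=0$.

If $\lambda\ge\frac14\log y_i$, then (7) and the monotonicity of $g$ give $g(\lambda)\ge c\,y_{i+1}$. Since also $y_i\ge y_{i+1}$, expression (9) is at least $c\,y_{i+1}$.

If $\lambda<\frac14\log y_i$, then $\pi g(\lambda)\ge-1$ and $1-\pi\ge e^{-2\lambda}\ge y_i^{-1/2}$. So (9) is at least $c\sqrt{y_i}-1\ge\frac c2\sqrt{y_i}\ge c\,y_{i+1}$. This completes the induction. $\square$

**Proof of Proposition 3.** By (1), $\sigma(T)\le\theta\sigma(n)$. If $R=0$, then $\xi>0$ and $U(T)=O(\sigma(T))$. In that case $G_1(j,T)\le V(j,T)=O(\sigma(T))$, as required.

Now let $1\le m\le R$, so that $\xi\le0$ and $\theta\ge1$. In stage $s=1,\dots,m$, offer the price $U(T/\lambda_s)$ to the next $\lfloor T/2^s\rfloor$ buyers, where

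$$\lambda_s=2^{s+5}\log y_{m-s}.$$

Keep the last price afterwards. By (8), $2^s=O(\log n)$ and $\lambda_s=O(\log^2n)$. Both are $o(T)$, so the policy is well defined.

The number of willing buyers in stage $s$ is binomial with mean at least $16\log y_{m-s}\ge2k$. By the Chernoff bound, stock survives this stage with probability at most $y_{m-s}^{-2}$.

By (1) and (7), the markdown in stage $s$ is

$$U(T)-U(T/\lambda_s)=\int_1^{\lambda_s}\sigma(T/v)\,\frac{dv}v\le\theta\sigma(n)\,g(\lambda_s)\le\theta\sigma(n)\,A^{s+5}\,y_{m-s+1}.$$

A unit that survives every stage falls short of $U(T)$ by at most $U(T)\le\theta\sigma(n)y_0$. So the expected shortfall from $jU(T)$ is at most

$$k\theta\sigma(n)\Big(A^6y_m+\sum_{s=2}^m\frac{A^{s+5}}{y_{m-s+1}}+\frac1{y_0}\Big).$$

The sum is bounded by a constant, by (8). Proposition 1(b) gives $V(j,T)\le jU(T)+C\theta\sigma(n)$, which finishes the proof. $\square$

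**Proof of Theorem 1.** Since $m<R$, we have $y_m>Y$. The upper bound is Proposition 3 with $T=n$. For the lower bound, Propositions 1(b) and 2 give

$$G_m(k,n)\ge\sigma(n)\,(A^{-2}y_m-C_1)\ge\tfrac12A^{-2}\sigma(n)\,y_m.\qquad\square$$

**Proof of Proposition 4.** The case $\xi>0$ was settled above.

If $\xi<0$, put $z_i=\log y_i$ and $d=1$. Here $U(n)\to\bar p\in(0,\infty)$ and $\sigma(n)=n^{\xi+o(1)}$, so $z_0=\Theta(\log n)$. The bounds $\lambda^{|\xi|/3}\le g(\lambda)\le\lambda^B$ give $z_{i+1}=\Theta(\log z_i)$.

In the middle case, put $z_i=y_i$ and $d=2$. The additional hypothesis gives $\sigma(n/v)=\Theta(\sigma(n))$ for $1\le v\le C\log n$. Hence $g(\lambda)=\Theta(\log\lambda)$ in that range, and $z_{i+1}=\Theta(\log\log z_i)$. Moreover, $g(\log n)\le z_0\le n^C$.

In both cases $\log^*z_0=\log^*n+O(1)$, and there is a constant $M$ such that

$$M^{-1}\log^{(d)}z_i\le z_{i+1}\le M\log^{(d)}z_i\qquad\text{for }i<R.$$

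Multiplying a sufficiently large argument by a factor between $1/(2M)$ and $2M$ changes $\log^{(d)}$ by a factor of at most two. By induction, $z_i$ therefore stays within a factor $2M$ of $\log^{(di)}z_0$ until one of the two sequences falls below a fixed constant. The other is then also bounded, and reaches its threshold in $O(1)$ further steps. Thus $R=\frac1d\log^*n+O(1)$. $\square$

### A.3 Proofs of Section 4

**Proof of Proposition 5.** Note that $L\sim m-R$. A buyer $t>T$ lies in a cell with $i\ge L(t/n)^{1/3}\ge L^{1/6}$. Hence $t/\tau_i\to1$ and $t_i/\tau_i\to1$, uniformly over these buyers. While stock remains, Proposition 1(a) gives, again uniformly,

$$\log\frac{q_t}{a(J_t,t)}=(1+o(1))\,\frac{t-t_i}{\tau_i},\qquad\frac{t\,q_t}{c_{J_t}}\to1.$$

Iterating (4) and applying (1), we obtain

$$\mathbb E\,b_{J_t}=b_k\,(t/n)^{\rho+o(1)},\qquad\mathbb E\,w(J_t,t)=w(k,n)\,(t/n)^{o(1)},\tag{10}$$

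uniformly for $T\le t\le n$. By Lemma 1(i), the buyers $t>T$ contribute to (2) at most

$$\big(\tfrac12+o(1)\big)\,w(k,n)\sum_i\ \sum_{t\in I_i,\ t>T}(t/n)^{o(1)}\,\frac{(t-t_i)^2}{\tau_i^2}.$$

Let $d_i=\tau_i-\tau_{i-1}\le3\tau_i/i$. Then

$$d_i^3/\tau_i^2\le27n/L^3.$$

The sum $\sum_{t\in I_i}(t-t_i)^2$ is zero if $d_i\le1$, and is always at most $2d_i^3$. It is asymptotic to $d_i^3/12$ when $d_i\to\infty$.

Fix $\delta>0$. For $i\ge\delta L$, we have $d_i\to\infty$ uniformly, because $L=o(n)$. Each such cell contributes at most $(\frac98+o(1))\,S(k,n)/L^3$.

In the other cells, the factor $(t/n)^{o(1)}$ is at most $C(L/i)^{1/2}$. Together they contribute at most

$$\frac{C\,S(k,n)}{L^3}\sum_{i<\delta L}(L/i)^{1/2}=O(\sqrt\delta)\,\frac{S(k,n)}{L^2}.$$

It remains to consider the last $T$ buyers. If $L\ge n^{1/3}$, they contribute nothing. Otherwise $T/n\le2L^{-5/2}$, and (10) gives $\mathbb P(J_T\ge1)\le C(T/n)^{\rho-1/20}$. By Proposition 3 and $y_R\le Y$, their contribution is at most

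$$C\sigma(n)\,(T/n)^{9/10}=O\big(\sigma(n)L^{-9/4}\big)=o\big(S(k,n)/L^2\big).$$

Letting $\delta\to0$ completes the proof. $\square$

**Proof of Proposition 6.** In this proof, write $L=m-R$. Consider a sequence of policies with at most $m$ prices, and let $G$ denote the gap. We may assume $G=O(\sigma(n)/L^2)$, since the bound holds trivially along any subsequence with $GL^2/\sigma(n)\to\infty$. In particular, $G/\sigma(n)\to0$.

Fix $\delta\in(0,1)$, and fix $\varepsilon$ and $\eta$ as in Lemma 1. Put $T=\lceil\delta n\rceil$, and call the buyers $T<t\le n$ the *window*. Let $u_t=\log(q_t/a(J_t,t))$ when $J_t\ge1$, and $u_t=0$ otherwise.

**Step 1. The policy sells at nearly the optimal rate.** Apply Lemma 1(iii) with an arbitrarily small parameter. Together with (2), Proposition 1(a) and $G/\sigma(n)\to0$, it gives

$$\mathbb E\sum_{T<t\le n,\ J_t\ge1}\Big|q_t-\frac{c_{J_t}}t\Big|\to0.\tag{11}$$

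By (4) and (11), $\mathbb E\,b_{J_{t-1}}=(1-\rho/t)\,\mathbb E\,b_{J_t}+e_t$ in the window, where $\sum_t|e_t|\to0$. Hence

$$\mathbb E\,b_{J_T}\to b_k\delta^\rho.$$

Define

$$\Lambda_t=\sum_{t<s\le n,\ J_s\ge1}\frac{q_s}{c_{J_s}}.$$

By (11) and Markov's inequality, with probability $1-o(1)$ either $J_T=0$ or

$$|\Lambda_t-\log(n/t)|\le\varepsilon\qquad\text{for all }T\le t\le n.\tag{12}$$

**Step 2. The policy keeps its reserve.** By Proposition 1(b) and (1), $V(j,t)\ge jU(n)-C_\delta\,\sigma(n)$ throughout the window. Choose a fixed integer $s_0\ge1$ with $A^{-2}Y^{2^{s_0-1}}\ge C_\delta+1$.

If $R\le s_0$, the policy never uses more than $L+s_0$ prices. Otherwise, suppose it begins run number $L+s_0+1$ inside the window, with stock remaining. It then has at most $R-s_0$ runs available, including the new one. By Proposition 2 and (8), its conditional expected loss from that moment is at least $\sigma(n)$. By (2), this event has probability at most $G/\sigma(n)=o(1)$.

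Let $E$ be the event that $J_T\ge1$, that (12) holds, and that at most $L+s_0$ runs meet the window. Since $b_0=0$, the first two steps give

$$\mathbb E\big[b_{J_T}\mathbf 1_E\big]\to b_k\delta^\rho.\tag{13}$$

**Step 3. A bound on each path.** We claim that, uniformly on $E$,

$$X:=\sum_{T<t\le n}\min\{u_t^2,\eta^2\}\ge\Big(\frac94-o(1)\Big)(1-\delta^{1/3})^3\,\frac n{L^2}.\tag{14}$$

Cut the window at every price change, after every sale, and after every $\lceil n/\sqrt L\rceil$ buyers. This produces at most $N=L+s_0+k+\sqrt L+1$ segments, and $N\sim L$.

Consider a segment with $d$ buyers and largest index $\bar t$, so that $d/\bar t=o(1)$. The price and the stock are constant on it. If $q_t>0$ there, Proposition 1(a) shows that consecutive values of $u_t$ increase by $(1+o(1))/\bar t$ as $t$ increases.

Suppose first that $|u_t|\le\eta$ throughout the segment. Then

$$\sum_tu_t^2\ge\frac1d\sum_{t<t'}(u_t-u_{t'})^2\ge(1-o(1))\,\frac{d^3-d}{12\,\bar t^{\,2}}.$$

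Otherwise $|u_t|\ge\eta/2$ throughout the segment, and this includes the case $q_t=0$. The segment then contributes at least $d\eta^2/4$ to $X$. This exceeds the same lower bound, since $d/\bar t=o(1)$.

Now sum over the segments. We have $\sum d/\bar t^{\,2}\le1/(\delta^2n)$, which is $o(n/L^2)$ because $L=o(n)$. By Hölder's inequality and a Riemann sum,

$$\sum\frac{d^3}{\bar t^{\,2}}\ge\frac1{N^2}\Big(\sum d\,\bar t^{\,-2/3}\Big)^3=(1+o(1))\,\frac{27n\,(1-\delta^{1/3})^3}{L^2}.$$

This proves (14).

**Step 4. Replacing the weights by a terminal weight.** By (4) and the inequality $(1-x)e^x\le1$, the process $b_{J_t}e^{\rho\Lambda_t}$ is a supermartingale as $t$ decreases. On $E$, we have $\Lambda_T-\Lambda_t\ge\log(t/T)-2\varepsilon$. So, for every $t$ in the window,

$$b_{J_t}\ge\mathbb E\big[b_{J_T}e^{\rho(\Lambda_T-\Lambda_t)}\mid\mathcal F_t\big]\ge e^{-2\rho\varepsilon}\,(t/T)^\rho\;\mathbb E\big[b_{J_T}\mathbf 1_E\mid\mathcal F_t\big].$$

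By (1), $\sigma(t)/t=(1+o(1))\,(n/t)^\rho\,\sigma(n)/n$ uniformly in the window. The powers of $t$ cancel, which leaves

$$w(J_t,t)\ge(1-o(1))\,e^{-2\rho\varepsilon}\,\frac{\rho\,\sigma(n)}{n\,\delta^\rho}\;\mathbb E\big[b_{J_T}\mathbf 1_E\mid\mathcal F_t\big].$$

The variable $u_t$ is $\mathcal F_t$-measurable. Therefore (2), Lemma 1(ii) and the tower property give

$$G\ge(1-o(1))\,\frac{1-\varepsilon}2\,e^{-2\rho\varepsilon}\,\frac{\rho\,\sigma(n)}{n\,\delta^\rho}\;\mathbb E\big[b_{J_T}\mathbf 1_E\,X\big].$$

Substituting (13) and (14),

$$\liminf\frac{G\,L^2}{S(k,n)}\ge\frac98\,(1-\varepsilon)\,e^{-2\rho\varepsilon}\,(1-\delta^{1/3})^3.$$

Letting $\varepsilon,\delta\to0$ proves the proposition. Together with Proposition 5, it proves Theorem 2. $\square$

**Proof of Corollary 1.** For (a), the upper bound follows from Proposition 3 with $T=n$ and monotonicity in $m$. For the lower bound, suppose that $m\le R+O(1)$ and $G_m/\sigma(n)\to0$ along a subsequence. Choose $L\to\infty$ so slowly that $L=o(n)$ and $L^2G_m/\sigma(n)\to0$. Eventually $G_{R+L}\le G_m$, which contradicts Theorem 2. This argument does not use $m\ge R$.

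For (b), normalize the mean to one, so that $\sigma=1$ and $R=\frac12\log^*n+O(1)$. Necessity follows from the argument just given. For sufficiency, apply Theorem 2 with $\min\{m,\lfloor\sqrt n\rfloor\}$ prices.

For (c) and (d), we have $\sigma(n)=\Theta(n^\xi)$. Theorem 2 gives $G_m=\Theta(n^\xi/m^2)$ whenever $m$ is at least a fixed positive power of $n$ and $m=o(n)$. Apply this at $m=\lceil Mn^{1/(2\beta)}\rceil$ for each fixed $M>0$, and at $m=\lceil n^{1/2-\delta}\rceil$ for each fixed $\delta\in(0,\frac12)$. Monotonicity in $m$ then gives (c) and (d), respectively. $\square$
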